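# Adaptively Perturbed Leaders: Minimax Regret for Adversarial Linear Bandits in Nearly Linear Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits on an arbitrary compact action set in $\mathbb R^d$ that is accessed through a linear optimization oracle. We propose the adaptively perturbed leaders (APL) algorithm, which injects Gaussian noise whose covariance tracks the second moments of its own loss estimates. Against an oblivious adversary, APL has regret $O(d\sqrt T\log^3(T/\delta))$ with probability $1-\delta$, which is minimax optimal up to logarithms. At every horizon, an average round costs $\tilde O(1)$ oracle calls and $\tilde O(d^2)$ operations, or $\tilde O(d^{1.38})$ with fast matrix multiplication. For $T\ge d^6$, the cost falls to $\tilde O(1/d)$ oracle calls and $\tilde O(d)$ operations. Up to logarithms, this is the time needed to write down an action.

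## 1 Introduction

**Background and motivation:** Online routing, matching and ranking are all instances of the following game. In each round $t=1,\dots,T$, a learner picks $a_t$ from a compact set $\mathcal A\subset\mathbb R^d$ and suffers the loss $\langle a_t,\ell_t\rangle\in[-1,1]$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle a_t,\ell_t\rangle-\min_{u\in\mathcal A}\sum_{t=1}^T\langle u,\ell_t\rangle .$$
The set $\mathcal A$ is usually too large to list, but linear functions can be optimized over it. If $\ell_t$ is revealed after each round, follow-the-perturbed-leader (FTPL) has $\sqrt T$ regret using $O(d)$ operations and one oracle call per round (Kalai and Vempala, 2005).

Under bandit feedback, only the number $\langle a_t,\ell_t\rangle$ is revealed. The minimax regret over action sets is then $\tilde\Theta(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). The general methods that attain it cost far more than FTPL. They estimate $\ell_t$ by inverting the second-moment matrix of the current sampling distribution, and that distribution changes in every round. Neu and Bartók (2013) singled out an efficient perturbation method for this feedback model as their main open problem. Efficient methods have since been found (Section 2), but the sharp form of the question has remained:

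> *Can the minimax bandit regret be attained on every action set at the per-round cost of full-information FTPL?*

Our starting point comes from non-convex optimization. Sang and Liu (2018) proposed a Langevin method in which the AdaGrad accumulator of squared stochastic gradients (Duchi et al., 2011) shapes the injected Gaussian noise. The accumulator replaces a hand-set temperature, and each direction receives its own amount of noise. They used this to leave saddle points and did not consider online learning. We borrow the principle, though none of their theorems.

**Our approach and contributions:** In a bandit problem, the stochastic gradients are the loss estimates. Their second moment is large in the directions that the learner seldom plays. We keep a full covariance matrix $\Sigma$ that dominates the accumulated second moments, and we enlarge it only in directions where we cannot certify this. Candidate actions are the leaders
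$$a(z)\in\arg\max_{a\in\mathcal A}\frac{\langle a,z\rangle}{\langle a,y\rangle},\qquad z\sim N(0,\Sigma).\tag{1}$$
Here the *slack* $\langle a,y\rangle$ is a fixed regret budget minus the estimated regret to $a$. Dividing by the slack bounds every leader in the geometry of $\Sigma$, so a small sample represents the whole distribution. Our main results are the following.

- **Regret.** APL has regret $O(d\sqrt T\log^3(T/\delta))$ with probability $1-\delta$. It needs neither a self-concordant barrier nor a log-concave sampler, and it changes $\Sigma$ only $\tilde O(d)$ times.
- **Reuse of samples.** Once $\Sigma$ has adapted, an explicit quadratic function of the sample dominates the curvature of our potential. One sample and one matrix inverse then serve for $\tilde\Theta(\sqrt T)$ rounds, while the learner still reacts to every observation.
- **Running time.** With ordinary matrix multiplication, an average round costs $\tilde O(d+\min\{d^2,d^4/\sqrt T\})$ operations and $\tilde O(1/d+\min\{1,d^2/\sqrt T\})$ oracle calls. For oblivious adversaries and $T\ge d^6$, this answers the question affirmatively up to logarithms. Fast matrix multiplication lowers the threshold to $d^{4.76}$ and makes the cost subquadratic at every horizon.

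Section 2 compares APL with earlier methods. Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appendices.

## 2 Related work

The first methods for general action sets combined FTPL with separate exploration rounds. They are cheap, but their regret grows as $T^{2/3}$ (Awerbuch and Kleinberg, 2004). Dani et al. (2007) reached $\sqrt T$ with exponential weights on a net, and Bubeck et al. (2012) obtained the optimal dependence on $d$. Both take exponential time in general.

Abernethy et al. (2008) gave an efficient $\sqrt T$ method for sets with a computable $\vartheta$-self-concordant barrier. Hazan and Karnin (2016) and Ito et al. (2020) attained $\tilde O(d\sqrt T)$ in polynomial time through log-concave sampling. Ito et al. (2019) reduced the number of oracle calls at the price of a factor $\sqrt d$ in regret.

Perturbation methods have recently caught up in regret. Lévy et al. (2026) obtained $\tilde O(d\sqrt T)$ on the cube and the ball. The closest work to ours is Wei (2026), who proved $\sqrt T$ regret for FTPL over general action sets and allowed the adversary to depend on the past. We claim no priority for $\sqrt T$ regret by perturbation; our subject is the cost per round. Negrea et al. (2027) study anisotropic Gaussian FTPL under full information.

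We know of no earlier method for general action sets that has been shown to combine $\sqrt T$ regret with $o(d^2)$ operations per round. Table 1 lists representative results.

**Table 1: Regret and cost on general action sets, omitting logarithms.**

| Method | Regret | Work per round |
|---|---|---|
| Awerbuch and Kleinberg (2004) | $\mathrm{poly}(d)\,T^{2/3}$ | one FTPL step |
| Bubeck et al. (2012) | $d\sqrt T$ | exponential in $d$ |
| Abernethy et al. (2008) | $d\sqrt{\vartheta T}$ | factorization of a barrier Hessian |
| Hazan and Karnin (2016); Ito et al. (2020) | $d\sqrt T$ | log-concave sampling, covariance estimation |
| Ito et al. (2019) | $d^{3/2}\sqrt T$ | $\mathrm{poly}(d)$ calls, polynomial time |
| **APL, every $T$** | $d\sqrt T$ | $1$ call, $d^2$ operations (or $d^{1.38}$) |
| **APL, $T\ge d^6$** | $d\sqrt T$ | $1/d$ calls, $d$ operations |

Several ingredients are borrowed. The view of FTPL as Gaussian smoothing is from Abernethy et al. (2014). Division by slacks follows Karmarkar (1984) and the barriers of Batson et al. (2009). The play rule enforces the condition of Blackwell (1956), and the loss estimate is a reweighting of that of Dani et al. (2007). We count updates by determinants as in Abbasi-Yadkori et al. (2011). Lifting the action set and letting a growing regularizer absorb the estimation error is related to Lee et al. (2020).

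## 3 The adaptively perturbed leaders framework

**Notation:** We append the coordinate $1$ to every action. Thus $\mathcal A\subset\mathbb R^D$ with $D=d+1$, and the last basis vector $e$ satisfies $\langle a,e\rangle=1$ on $\mathcal A$. We write $h(z)=\max_{a\in\mathcal A}\langle a,z\rangle$ and $\|x\|_B=\sqrt{x^\top Bx}$. The symbol $\mathbb E_t$ denotes expectation given everything before the action of round $t$ is drawn. The notation $\tilde O$ hides powers of $\log(dT/\delta)$.

Let $T\ge2$ and $\delta\in(0,1/2]$, and let $c_0$ be a sufficiently large absolute constant. The parameters are
$$\Lambda=c_0\log\frac T\delta,\qquad \kappa=D\Lambda^3,\qquad b=\kappa\sqrt T,\qquad \lambda=\frac\Lambda\kappa,$$
$$\gamma=\frac{\Lambda^{3/2}}{\sqrt T},\qquad \tau=\Big\lfloor\frac{\sqrt T}\Lambda\Big\rfloor,\qquad n=\Big\lceil\frac{\sqrt T}D+\min\{\sqrt T,\kappa^2\}\Big\rceil .$$
If $\kappa>\sqrt T$, any fixed action has regret at most $2T\le2b$, and APL plays one. From now on we assume $\kappa\le\sqrt T$.

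The algorithm first finds a barycentric spanner. This is a list of actions $u_1,\dots,u_D$ such that every action is a combination of them with coefficients in $[-2,2]$ (Fact A.1). Put $W_0=\sum_iu_iu_i^\top$.

The *state* of APL consists of the slack vector $y$, the covariance $\Sigma$, and a list $S$ of exploration actions. We write $W=\sum_{a\in S}aa^\top$.

---
**Algorithm 1: Adaptively Perturbed Leaders (APL)**

**Initialize** $y=8b\,e$, $\ \Sigma=W_0^{-1}+b^2ee^\top$, $\ S=\{u_1,\dots,u_D\}$.

**While** rounds remain:

1. Draw a *test ensemble* by Algorithm 2, with matrix $M$. If it reports new actions, add one of them to $S$ and return to Step 1.
2. If $M-5\lambda^2\Sigma^{-1}$ is not positive definite, find $w$ with $\|w\|_{\Sigma^{-1}}=1$ and $\|w\|_M^2\le5\lambda^2$. *Enlarge* $\Sigma\leftarrow\Sigma+ww^\top/\Lambda$ and return to Step 1.
3. Draw a fresh *play ensemble* by Algorithm 2. Run Algorithm 3 on it for an *epoch* of $\tau$ rounds, or for the remaining rounds if there are fewer. Let $v$ be its output.
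4. Set $y\leftarrow y+v$.
---

Steps 1 and 2 use no rounds of the game. The second moment of the loss estimates will be at most a constant times $M^{-1}/b^2$. Step 2 therefore adds noise where this bound is too large relative to $\Sigma$.

Algorithm 2 solves (1) by bisection. It returns *particles* $(a_i,x_i,q_i)$, each consisting of an action, a rescaled copy of that action, and a weight.

---
**Algorithm 2: Drawing an ensemble**

**Repeat** $n$ times independently:

1. Sample $z\sim N(0,\Sigma)$. If $h(z)\le0$ or $h(z-y)>0$, set $(\sigma,a)=(0,u_1)$.
2. Otherwise, bisect $r\in[0,1]$, keeping $h(z-ry)>0$ at the left endpoint and $h(z-ry)\le0$ at the right. Stop at length at most $T^{-20}$. Let $\sigma$ be the left endpoint and $a$ the oracle's answer to $z-\sigma y$.
3. If $\|a\|_{W^{-1}}>1$, report $a$ as *new* and discard it. Otherwise, create the particle $(a,\ a/\langle a,y\rangle,\ \sigma^2/n)$.

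**For** each $a\in S$, create the particle $(a,\ a/b,\ \gamma)$.

**Return** the particles, $m=\sum_iq_ix_i$ and $M=\sum_iq_ix_ix_i^\top$.

---

During an epoch, the particles and $M$ stay fixed. Only the vector $v$ changes.

---
**Algorithm 3: Playing an epoch**

**Initialize** $v=0$. Precompute $Me$ and every $M^{-1}x_i$.

**For** each round $t$ of the epoch:

1. Write $\theta_i=1-\kappa\langle x_i,v\rangle$ and $\nu=\langle m,e\rangle-\kappa\langle Me,v\rangle$.
2. Propose an index $i$ with probability proportional to $q_i\langle x_i,e\rangle$ and accept it with probability $2\theta_i/3$. Repeat until an index is accepted.
3. Play the accepted $a_i$ and observe its loss $r_t$.
4. Set $\hat\ell_t=(\nu r_t/\theta_i)M^{-1}x_i$, $\ \Delta_t=\hat\ell_t-r_te$, and $v\leftarrow v+\Delta_t$.

**Return** $v$.

---

The number $\theta_i$ is evaluated only for proposed indices. If APL meets a nonpositive slack or a value $\theta_i\notin[1/2,3/2]$, or exceeds the work bounds of Theorem 4.3, it plays $u_1$ in all remaining rounds. With probability $1-\delta$, none of this happens.

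## 4 Main theoretical results

### 4.1 Regret analysis

**Assumption 1 (Action set).** The set $\mathcal A$ is compact and spans $\mathbb R^D$. Given $z$, an oracle returns a maximizer of $\langle a,z\rangle$ over $\mathcal A$, as a measurable function of $z$.

**Assumption 2 (Bounded oblivious losses).** The vectors $\ell_1,\dots,\ell_T\in\mathbb R^D$ are fixed before play, and $|\langle a,\ell_t\rangle|\le1$ for all $a\in\mathcal A$.

Affine losses are allowed. A set that lies in a proper affine subspace can therefore be brought under Assumption 1 by dropping redundant coordinates.

**Definition 1.** The *potential* of a state is
$$\Psi(y,\Sigma)=\int_0^1r\,\Pr_{Z\sim N(0,\Sigma)}\big[h(Z-ry)>0\big]\,dr .$$
The state is *safe* if $\Psi(y,\Sigma)\le1/8$.

In a safe state, the slack of every action is at least half the standard deviation of its perturbation (Lemma A.4). Our first result says that APL remains safe while its noise grows enough to cover its estimation errors.

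**Theorem 4.1.** *Under Assumptions 1 and 2, the following hold together with probability at least $1-\delta$.*

- *Every state of APL, including the last, is safe.*
- *The covariance is enlarged at most $D\Lambda^2$ times.*
- *In every round $t$, the current covariance satisfies $\sum_{t'\le t}\mathbb E_{t'}[\hat\ell_{t'}\hat\ell_{t'}^\top]\preceq24\,\Sigma/\Lambda^2$.*

**Theorem 4.2.** *On the same event,*
$$\mathrm{Reg}_T\le8b=O\big(d\sqrt T\log^3(T/\delta)\big).$$

We make two remarks. i) Taking $\delta=1/T$ gives expected regret $O(d\sqrt T\log^3T)$. This matches the $\Omega(d\sqrt T)$ lower bound of Dani et al. (2007) up to logarithms. ii) The same adaptation of $\Sigma$ serves two purposes. It makes the noise dominate the estimation error, and it makes $\Psi$ smooth enough for one ensemble to last an epoch.

### 4.2 Running time analysis

**Assumption 3 (Cost model).** Real arithmetic, square roots, comparisons, memory accesses, and scalar uniform or Gaussian draws have unit cost. Two $D\times D$ matrices are multiplied in $O(D^\omega)$ operations, where $2<\omega\le3$.

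Ordinary multiplication has $\omega=3$. One may also take $\omega=2.38$ (Coppersmith and Winograd, 1990).

**Theorem 4.3.** *Under Assumptions 1–3, APL attains the guarantees above while using, on average per round and including preprocessing,*
$$\tilde O\Big(d+d^{\omega-1}\min\Big\{1,\frac{d^2}{\sqrt T}\Big\}\Big)\ \text{operations}\quad\text{and}\quad\tilde O\Big(\frac1d+\min\Big\{1,\frac{d^2}{\sqrt T}\Big\}\Big)\ \text{oracle calls}.$$
*In particular, it uses $\tilde O(d)$ operations per round when $T\ge d^{2\omega}$.*

Combining Theorems 4.2 and 4.3 with $\omega=3$ gives our final result.

**Corollary 4.4.** *Suppose that linear optimization over $\mathcal A$ takes $\tilde O(d^2)$ operations and that $T\ge d^6$. Then APL has regret $\tilde O(d\sqrt T)$ with probability $1-\delta$. Its total running time, including the oracle, is $\tilde O(dT)$.*

The corollary covers spanning trees, bipartite matchings, and paths in acyclic graphs, where $d$ is the number of edges. A learner that writes out its actions as vectors needs $\Omega(dT)$ operations, so the time bound is optimal up to logarithms for such learners. The bounds are amortized, since the matrix work takes place between epochs.

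## 5 Conclusion

We carried the idea of shaping Gaussian noise by gradient second moments from Langevin dynamics to adversarial linear bandits. The resulting algorithm attains the minimax rate $\tilde O(d\sqrt T)$ on every action set. For $T\ge d^{2\omega}$, it costs no more per round than full-information FTPL, up to logarithms.

Two limitations remain. For $d^2\ll T\ll d^{2\omega}$, our cost per round lies between $d$ and $d^{\omega-1}$. Also, the reuse of an ensemble relies on the adversary being oblivious, and we make no claim for adaptive adversaries.

## A Preliminaries

In the appendices, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. Since $\Lambda\ge c_0$, a quantity of order $\Lambda^{-1/2}$ can be made as small as we wish. The assumption $\kappa\le\sqrt T$ gives
$$b\le T,\quad \lambda b=\Lambda\sqrt T,\quad \kappa\le n\le3\sqrt T,\quad \frac\Lambda n\le\lambda,\quad \frac{\sqrt T}n\le D,\quad \gamma D\Lambda\le\Lambda^{-1/2},\quad T\gamma\ge\Lambda.\tag{2}$$
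The number of epochs is $K=\lceil T/\tau\rceil\lesssim\Lambda\sqrt T$. We use three published results.

**Fact A.1 (Awerbuch and Kleinberg, 2004).** Under Assumption 1, $O(D^2\log D)$ oracle calls suffice to find $u_1,\dots,u_D\in\mathcal A$ such that every action is a combination of them with coefficients in $[-2,2]$. The procedure makes $O(D\log D)$ basis exchanges, and its queries are signed rows of the inverse basis matrix.

In particular, $\|a\|_{W_0^{-1}}^2\le4D$ on $\mathcal A$. With rank-one updates of the inverse, the procedure takes $O(D^3\log D)$ operations.

**Fact A.2 (Freedman, 1975).** Suppose martingale differences are bounded in absolute value by $B$, and their conditional variances sum to at most $V$. With probability at least $1-2e^{-\Lambda}$, all partial sums are $O(\sqrt{V\Lambda}+B\Lambda)$ in absolute value.

Consequently, if adapted variables in $[0,B]$ have conditional means summing to at most $V'$, their sum is $O(V'+B\Lambda)$ with the same probability.

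**Fact A.3 (matrix Bernstein; Tropp, 2012).** Let $Y_1,\dots,Y_n\in\mathbb R^D$ be i.i.d. with $\|Y_i\|^2\le R$ and $\mathbb EY_iY_i^\top\preceq I$. With probability at least $1-2De^{-\Lambda}$,
$$\Big\|\frac1n\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Big\|\lesssim\sqrt{\frac{R\Lambda}n}+\frac{R\Lambda}n.$$

**Lemma A.4.** *The initial potential is at most $1/32$, and always $|S|\le D\Lambda$. In a safe state,*
$$\langle a,y\rangle\ge\tfrac12\|a\|_\Sigma\ge\tfrac b2\qquad\text{for all }a\in\mathcal A,\tag{3}$$
*and every ensemble satisfies*
$$x_i=\langle x_i,e\rangle a_i,\qquad0<\langle x_i,e\rangle\le\frac2b,\qquad\|x_i\|_{M^{-1}}^2\le\frac4\gamma,\qquad\sum_iq_i\le2.\tag{4}$$

*Proof.* Initially $Z=W_0^{-1/2}\zeta+b\xi e$, with independent standard Gaussians $\zeta\in\mathbb R^D$ and $\xi\in\mathbb R$. Hence $h(Z)\le2\sqrt D\|\zeta\|+b|\xi|$. Since $h(Z-ry)=h(Z)-8br$ and $b\ge 2D$,
$$\Psi\le\frac{\mathbb E\,h(Z)_+^2}{2(8b)^2}\le\frac{8D^2+2b^2}{128b^2}\le\frac1{32}.$$

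Each addition to $S$ at least doubles $\det W$. After $j$ additions, $\mathrm{Tr}(W_0^{-1}W)\le D+4Dj$. The arithmetic–geometric mean inequality gives $2^j\le(1+4j)^D$. Thus $j\lesssim D\log D$, and $|S|\le D\Lambda$.

Suppose $\langle a,y\rangle<\|a\|_\Sigma/2$ for some $a$. Then for every $r\in[0,1]$,
$$\Pr[\langle a,Z\rangle>r\langle a,y\rangle]\ge\Pr[N(0,1)>1/2]>0.3.$$
Hence $\Psi>0.15$, and the state is not safe. Also, $\Sigma\succeq b^2ee^\top$ gives $\|a\|_\Sigma\ge b$. This proves (3).

Every particle has $\|a_i\|_{W^{-1}}\le1$, and $M\succeq\gamma W/b^2$. Together with (3) and $\gamma|S|\le1$, this gives (4). ∎

For a safe state, define
$$s(z)=\max\Big\{0,\ \max_{a\in\mathcal A}\frac{\langle a,z\rangle}{\langle a,y\rangle}\Big\},\qquad\bar s=\min\{s,1\},\qquad G=\bar s(Z)\nabla\bar s(Z).$$
For $r\ge0$, we have $s(z)>r$ exactly when $h(z-ry)>0$. Thus $\Psi=\frac12\mathbb E\bar s(Z)^2$.

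The function $s$ is convex and positively homogeneous. By (3), it is $2$-Lipschitz in $\|\cdot\|_{\Sigma^{-1}}$. Hence $G$ exists almost surely, $\|G\|_\Sigma\le2$, and $\Pr[s(Z)=1]=0$.

**Lemma A.5.** *Let the state be safe and let $\|w\|_{\Sigma^{-1}}=1$. Put $A_w=\sqrt\Lambda\,\mathbb E|\langle G,w\rangle|+e^{-\Lambda}$. For $0\le t\le\Lambda^{-1/2}$,*
$$\Psi(y+tw,\Sigma)-\Psi(y,\Sigma)+t\,\langle\mathbb E[\bar sG],w\rangle\lesssim t^2A_w.\tag{5}$$
*Moreover,*
$$\Psi(y,\Sigma+ww^\top/\Lambda)-\Psi(y,\Sigma)\lesssim A_w/\Lambda.\tag{6}$$

*Proof.* Choose coordinates in which $\Sigma=I$, and write $Z=Z_\perp+Nw$ with $N$ standard Gaussian. Let $\varphi$ be the standard Gaussian density. Abbreviate $\bar s(\xi)=\bar s(Z_\perp+\xi w)$.

The event $h(Z-r(y+tw))>0$ is the event $s(Z-rtw)>r$. Therefore
$$f(t):=\Psi(y+tw,I)=\mathbb E_{Z_\perp}\int_{\mathbb R}\int_0^{\bar s(\xi)}r\,\varphi(\xi+rt)\,dr\,d\xi .$$
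Differentiating $k$ times replaces the integrand by $r^{k+1}\varphi^{(k)}(\xi+rt)$.

For $k=1,2$, the function $\xi\mapsto\int_0^{\bar s(\xi)}r^{k+1}\varphi^{(k-1)}(\xi+rt)\,dr$ is Lipschitz and vanishes at $\pm\infty$. Its derivative integrates to zero, which gives
$$f^{(k)}(t)=-\mathbb E_{Z_\perp}\int_{\mathbb R}\bar s(\xi)^{k+1}\,\bar s'(\xi)\,\varphi^{(k-1)}\big(\xi+t\bar s(\xi)\big)\,d\xi .$$
Thus $f'(0)=-\mathbb E[\bar s\langle G,w\rangle]$, and
$$|f''(t)|\le\mathbb E\big[|\langle G,w\rangle|\,Y\big],\qquad Y=(|N|+t)e^{t|N|}.$$

On $\{|N|\le2\sqrt\Lambda\}$, we have $Y\lesssim\sqrt\Lambda$. The complement has probability at most $2e^{-2\Lambda}$. Since $\mathbb EY^2\lesssim1$ and $|\langle G,w\rangle|\le2$, the Cauchy–Schwarz inequality bounds its contribution by $O(e^{-\Lambda})$. Hence $|f''(t)|\lesssim A_w$, and Taylor's theorem gives (5).

For (6), let $F(c)=\frac12\mathbb E\bar s(Z_\perp+cNw)^2$ for $1\le c\le\sqrt{1+1/\Lambda}$. Differentiating, and then changing variables from $cN$ to $N$, gives
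$$F'(c)=\mathbb E\Big[\langle G,w\rangle\,\frac{N\varphi(N/c)}{c^2\varphi(N)}\Big].$$
The fraction is at most $Y=|N|e^{N^2/(2\Lambda)}$ in absolute value. This $Y$ has the same two properties as before, so $|F'(c)|\lesssim A_w$. The interval of $c$ has length at most $1/\Lambda$, which proves (6). ∎

Next we relate $G$ to what the algorithm samples. Let $(\sigma,a)$ be one draw of Algorithm 2 in a safe state. Define
$$X=\frac{\sigma a}{\langle a,y\rangle}\mathbf 1\{a\text{ is not new}\},\qquad\pi=\Pr[a\text{ is new}],\qquad\mu=\mathbb E[\sigma X],$$
$$H=\mathbb E[XX^\top]+\frac\gamma{b^2}W,\qquad P=\lambda^2\Sigma^{-1},\qquad\rho=\mathbb E[\bar sG]-\mu .$$
The quantities $\pi,\mu,H,P,\rho$ depend only on the state. An ensemble built from draws $(\sigma_j,X_j)_{j\le n}$ has
$$M=\frac1n\sum_jX_jX_j^\top+\frac\gamma{b^2}W,\qquad m=\mu+\eta+m_S,$$
where
$$\eta=\frac1n\sum_j\sigma_jX_j-\mu,\qquad m_S=\frac\gamma b\sum_{a\in S}a.$$

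**Lemma A.6.** *Let the state be safe, with $\pi\le\Lambda/n$. Then $\|\rho\|_\Sigma\le3\lambda$, and for every $v$,*
$$\mathbb E|\langle G,v\rangle|\le\|v\|_H+3\lambda\|v\|_{\Sigma^{-1}}.$$
*Moreover, $|\langle\rho,\ell\rangle|\le3\Lambda/(nb)$ whenever $\sup_{a\in\mathcal A}|\langle a,\ell\rangle|\le1$.*

*Proof.* Take $\Sigma=I$, $\varepsilon=T^{-20}$ and $x=a/\langle a,y\rangle$. Outside $\{0<s<1\}$, both $G$ and $\sigma$ vanish almost surely. On this event, $s(z)-\varepsilon\le\sigma\le\langle x,z\rangle\le s(z)$. Hence for all $z'$,
$$s(z')\ge\langle x,z'\rangle\ge s(z)-\varepsilon+\langle x,z'-z\rangle .$$

Fix a unit vector $w$ and $t>0$. Both $\langle x,w\rangle$ and $\langle\nabla s(z),w\rangle$ lie between $[s(z)-s(z-tw)-\varepsilon]/t$ and $[s(z+tw)-s(z)+\varepsilon]/t$. The length of this interval is
$$\big[s(z+tw)+s(z-tw)-2s(z)+2\varepsilon\big]/t ,$$
which is nonnegative for every $z$.

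The second derivative of $t\mapsto\mathbb Es(Z+tw)$ equals $\mathbb E[\langle Z,w\rangle\langle\nabla s(Z+tw),w\rangle]$, which is at most $2$. The expected length is therefore at most $2t+2\varepsilon/t$. Take $t=\sqrt\varepsilon$ and sum over an orthonormal basis to get
$$\mathbb E\big[\|x-\nabla s\|\,\mathbf 1\{0<s<1\}\big]\le4D\sqrt\varepsilon.$$
Since $|s-\sigma|\le\varepsilon$ on this event, it follows that
$$\mathbb E\|G-\sigma x\|_\Sigma\le T^{-8},\qquad\mathbb E\|\bar sG-\sigma^2x\|_\Sigma\le T^{-8}.$$

Discarding new actions adds at most $2\pi$ to each error, because $\|x\|_\Sigma\le2$. We have $2\pi+T^{-8}\le3\lambda$ and $\mathbb E|\langle X,v\rangle|\le\|v\|_H$. This proves the first two claims.

For the last claim, $|\langle x,\ell\rangle|\le2/b$ and $\|\ell\|_{\Sigma^{-1}}\le\|\ell\|_{W_0}\le\sqrt D$. Thus $|\langle\rho,\ell\rangle|\le2\pi/b+\sqrt D\,T^{-8}\le3\Lambda/(nb)$. ∎

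**Lemma A.7.** *In a safe state, an ensemble has the following properties with probability at least $1-(2D+3)e^{-\Lambda}$. We then call it* typical.

1. *If it reports no new action, then $\pi\le\Lambda/n$.*
2. *$\frac12(H+P)\preceq M+P\preceq\frac32(H+P)$.*
3. *If $H\succeq3P$, then $|\langle\eta,e\rangle|\lesssim\|e\|_H\sqrt{\Lambda/n}$.*

*Proof.* If $\pi>\Lambda/n$, the probability of seeing no new action is at most $e^{-\Lambda}$. This proves the first property.

Both $\gamma W/b^2$ and $P$ are dominated by $H+P$. Hence
$$\|X\|_{(H+P)^{-1}}^2\le R:=4\min\{1/\gamma,\,1/\lambda^2\}.$$
The definition of $n$ gives $R\Lambda/n\le4\Lambda^{-1/2}$. Fact A.3, applied to the vectors $(H+P)^{-1/2}X_j$, gives the second property.

If $H\succeq3P$, then $H+P\preceq\frac43H$. For every $v$, we then have
$$\mathbb E\langle\sigma X,v\rangle^2\le\|v\|_H^2,\qquad|\langle\sigma X,v\rangle|\lesssim\sqrt{n/\Lambda}\,\|v\|_H.\tag{7}$$
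Fact A.2 with $v=e$ gives the third property. ∎

Suppose all ensembles so far are typical. Then $\pi\le\Lambda/n$ at every enlargement and in every epoch. At an enlargement, the second property gives
$$\|w\|_H^2\le2\|w\|^2_{M+P}\le12\lambda^2.\tag{8}$$
If instead the test matrix dominates $5P$, then $H+P\succeq4P$, so $H\succeq3P$. Applying the second property to the play ensemble shows that its matrix satisfies
$$P\preceq H/3\preceq M\preceq2H.\tag{9}$$

**Lemma A.8.** *Suppose (4) holds and all $\theta_i\in[1/2,3/2]$ before round $t$. Then*
$$\mathbb E_t\hat\ell_t=\ell_t,\qquad\langle m-\kappa Mv,\mathbb E_t\Delta_t\rangle=0,$$
$$\mathbb E_t\hat\ell_t\hat\ell_t^\top\preceq\frac{24}{b^2}M^{-1},\qquad\mathbb E_t\Delta_t\Delta_t^\top\preceq\frac{64}{b^2}M^{-1},\qquad\|\hat\ell_t\|_M+\|\Delta_t\|_M\lesssim\frac1{b\sqrt\gamma}.$$

*Proof.* We have $\nu=\sum_iq_i\langle x_i,e\rangle\theta_i\le6/b$, and index $i$ is played with probability $p_i=q_i\langle x_i,e\rangle\theta_i/\nu$. Therefore
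$$\mathbb E_t\hat\ell_t=M^{-1}\sum_iq_ix_i\langle x_i,\ell_t\rangle=\ell_t.$$
Also, $m-\kappa Mv=\sum_iq_i\theta_ix_i=\nu\sum_ip_ia_i$. This vector is orthogonal to $\mathbb E_t\Delta_t=\ell_t-(\mathbb E_tr_t)e$.

Since $|r_t|\le1$,
$$\mathbb E_t\hat\ell_t\hat\ell_t^\top\preceq\sum_iq_i\frac{\nu\langle x_i,e\rangle}{\theta_i}M^{-1}x_ix_i^\top M^{-1}\preceq\frac{24}{b^2}M^{-1}.$$
By (4), $\|e\|_M^2\le8/b^2$, so $ee^\top\preceq8M^{-1}/b^2$. This gives the second-moment bound for $\Delta_t$. The last bound follows from $\nu/\theta_i\le12/b$, $\|x_i\|_{M^{-1}}\le2/\sqrt\gamma$ and $\gamma\le1$. ∎

## B Proof for Theorems 4.1 and 4.2

We analyze the algorithm without its work cutoff. Appendix C shows that the cutoff is not reached on the event constructed here.

For the analysis, stop the run at the first occurrence of any of the following:

- **(a)** A state is unsafe, or more than $D\Lambda^2$ enlargements have been made.
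- **(b)** An ensemble is not typical, or a round needs more than $\lceil3\Lambda\rceil$ proposals.
- **(c)** After some round, $\kappa|\langle x_i,v\rangle|>1/2$ for some particle $i$.

All sums below are truncated at the stop and include the step that causes it. Every increment is therefore generated under the hypotheses of Appendix A.

Up to the stop, at most $2K+D\Lambda^2+D\Lambda+2$ ensembles are drawn. We apply Fact A.2 and Lemma A.7 at most $T^{O(1)}$ times. Before the stop, each proposal is accepted with probability at least $1/3$, so a round exceeds its proposal limit with probability at most $e^{-\Lambda}$.

Since $e^{-\Lambda}=(\delta/T)^{c_0}$, all the corresponding conclusions hold together with probability at least $1-\delta$. We work on this event, on which (b) does not occur. Step 1 excludes (c). Steps 2–4 bound the growth of $\Sigma$ and $\Psi$, and Step 5 excludes (a).

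**Step 1: The weights stay in range.** Fix an epoch and one of its particles. By (4), $|\langle x_i,\mathbb E_t\Delta_t\rangle|\le4/b$. By Lemma A.8, $\langle x_i,\Delta_t\rangle$ has conditional variance $O(1/(\gamma b^2))$ and magnitude $O(1/(\gamma b))$. Since $\kappa/b=1/\sqrt T$, Fact A.2 gives, throughout the epoch,
$$\kappa|\langle x_i,v\rangle|\lesssim\frac\tau{\sqrt T}+\sqrt{\frac{\Lambda\tau}{\gamma T}}+\frac\Lambda{\gamma\sqrt T}\lesssim\Lambda^{-1/2}.$$
Thus (c) does not occur. Since $\|v\|_M^2=\sum_iq_i\langle x_i,v\rangle^2$ and $M\succeq P$, we also obtain
$$\|v\|_M\le1/\kappa,\qquad\|v\|_{\Sigma^{-1}}\le\|v\|_M/\lambda\le1/\Lambda.\tag{10}$$

**Step 2: The noise covers the estimation error.** Lemma A.8, (9) and $\lambda b=\Lambda\sqrt T$ give, for every vector $u$,
$$\mathbb E_t\hat\ell_t\hat\ell_t^\top\preceq\frac{24\,\Sigma}{\Lambda^2T},\qquad|\langle u,\hat\ell_t\rangle|\lesssim\frac{\|u\|_\Sigma}{\Lambda\sqrt{T\gamma}}.\tag{11}$$

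Let $u_0$ be a best action in hindsight. It is nonrandom by Assumption 2. Fix $u\in\{u_0,u_1,\dots,u_D\}$ and an integer $j\ge0$ with $2^jb\le80T$. Sum $\langle u,\hat\ell_t-\ell_t\rangle$ over the rounds in which the current covariance has $\|u\|_\Sigma\le2^jb$. By (11) and Fact A.2, every partial sum has absolute value at most
$$O\big(\Lambda^{-1/2}+(T\gamma)^{-1/2}\big)\,2^jb\le2^jb/8.\tag{12}$$

Consider a safe state reached after $t$ rounds, and let $\mathrm{Reg}_t(u)=\sum_{t'\le t}(r_{t'}-\langle u,\ell_{t'}\rangle)$. We claim that
$$\mathrm{Reg}_t(u)+\tfrac14\|u\|_\Sigma\le8b,\qquad\text{and hence}\qquad\|u\|_\Sigma\le4(8b+2T)\le40T.\tag{13}$$

We argue by induction over states. The updates give
$$\langle u,y\rangle=8b-\mathrm{Reg}_t(u)+\mathcal E,\qquad \mathcal E=\sum_{t'\le t}\langle u,\hat\ell_{t'}-\ell_{t'}\rangle.$$
If $t=0$, then $\mathcal E=0$. Otherwise, let $\Sigma'\preceq\Sigma$ be the covariance of the latest epoch. By induction, $b\le\|u\|_{\Sigma'}\le40T$.

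Choose the least $j\ge 0$ with $2^jb\ge\|u\|_{\Sigma'}$. Then $2^jb\le2\|u\|_{\Sigma'}\le80T$. The covariance only increases, so the sum in (12) includes every round so far. Hence $|\mathcal E|\le\|u\|_\Sigma/4$. Combining this with $\langle u,y\rangle\ge\|u\|_\Sigma/2$ proves (13).

**Step 3: Enlargements are few and cheap.** Let $U$ have columns $u_1,\dots,u_D$. Initially $U^\top\Sigma U\succeq I$. Each enlargement multiplies its determinant by $1+1/\Lambda$. In a safe state, (13) and Hadamard's inequality bound this determinant by $(40T)^{2D}$. The number of enlargements before any safe state is therefore at most
$$4D\Lambda\log(40T)\le D\Lambda^2-1.\tag{14}$$

By (6), (8) and Lemma A.6, one enlargement raises $\Psi$ by $O(\lambda\Lambda^{-1/2})$. Since $\lambda=1/(D\Lambda^2)$, up to $D\Lambda^2$ enlargements raise it by $O(\Lambda^{-1/2})$ in total. Additions to $S$ do not change $\Psi$.

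**Step 4: Epochs are cheap.** Fix an epoch with output $v$, and let $v_t$ be the value of $v$ before round $t$. By (10), we may apply (5). By Lemma A.6 and (9), its remainder is at most a constant times
$$\sqrt\Lambda\,\|v\|_{\Sigma^{-1}}\big(\|v\|_H+\lambda\|v\|_{\Sigma^{-1}}\big)\lesssim\frac{\sqrt\Lambda}\lambda\|v\|_M^2=\frac\kappa{\sqrt\Lambda}\|v\|_M^2 .$$
Hence
$$\Psi(y+v,\Sigma)-\Psi(y,\Sigma)\le-\langle\mu+\rho,v\rangle+\frac\kappa4\|v\|_M^2.\tag{15}$$

The learner's own losses enter $v$ along $e$, and they depend on the ensemble. We therefore split the sampling error as
$$\eta_\parallel=\frac{\langle\eta,e\rangle}{\|e\|_H^2}He,\qquad\eta_\perp=\eta-\eta_\parallel,\qquad\text{so that}\quad\langle\eta_\perp,e\rangle=0 .$$
The third property of Lemma A.7 and (9) give
$$\langle\eta_\parallel,v\rangle\le O\big(\sqrt{\Lambda/n}\big)\|v\|_M\le\frac\kappa4\|v\|_M^2+O\Big(\frac\Lambda{n\kappa}\Big).$$

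Put $g=\eta_\perp+m_S-\rho$. Since $m=\mu+\eta+m_S$, the right side of (15) is at most
$$Q(v)+\langle g,v\rangle+O\Big(\frac\Lambda{n\kappa}\Big),\qquad\text{where}\quad Q(v)=-\langle m,v\rangle+\frac\kappa2\|v\|_M^2 .$$
The quadratic $Q$ telescopes exactly:
$$Q(v)=\sum_t\Big[-\langle m-\kappa Mv_t,\Delta_t\rangle+\frac\kappa2\|\Delta_t\|_M^2\Big].$$

Let $L$ be the sum of the loss vectors of the epoch, and put
$$L_\perp=L-\frac{\langle He,L\rangle}{\|e\|_H^2}\,e.$$
Then $\sum_t\langle\eta_\perp,\mathbb E_t\Delta_t\rangle=\langle\eta_\perp,L\rangle=\langle\eta,L_\perp\rangle$.

Now use $\langle m-\kappa Mv_t,\mathbb E_t\Delta_t\rangle=0$ and sum over the epochs completed so far. Their total contribution to $\Psi$ is at most $I_1+I_2+I_3+I_4$, where
$$I_1=\sum_t\langle g-m+\kappa Mv_t,\ \Delta_t-\mathbb E_t\Delta_t\rangle,\qquad I_2=\frac\kappa2\sum_t\|\Delta_t\|_M^2,$$
$$I_3=\sum_{\text{epochs}}\langle\eta,L_\perp\rangle,\qquad I_4=\sum_t\langle m_S-\rho,\mathbb E_t\Delta_t\rangle+O\Big(\frac{K\Lambda}{n\kappa}\Big).$$
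Each summand uses the quantities of its own epoch. We bound the four terms in turn.

*Term $I_1$.* The Cauchy–Schwarz inequality gives
$$\|m_S\|_{M^{-1}}\le1,\qquad\|m-m_S\|_{M^{-1}}\le1,\qquad\|\mu\|_{H^{-1}}\le1.$$
The vector $\eta_\perp$ is an orthogonal projection of $\eta$ in the $H^{-1}$ inner product. Also, $\|\rho\|_{M^{-1}}\le\|\rho\|_\Sigma/\lambda\le3$. With (9) and (10), these bounds give $\|g-m+\kappa Mv_t\|_{M^{-1}}\lesssim1$.

This vector is determined before the draw of round $t$. By Lemma A.8 and Fact A.2,
$$I_1\lesssim\frac{\sqrt{T\Lambda}}b+\frac\Lambda{b\sqrt\gamma}\lesssim\frac\Lambda\kappa .$$

*Term $I_2$.* By Lemma A.8, $\mathbb E_t\|\Delta_t\|_M^2\le64D/b^2$ and $\|\Delta_t\|_M^2\lesssim1/(\gamma b^2)$. Hence
$$I_2\lesssim\frac{\kappa DT}{b^2}+\frac{\kappa\Lambda}{\gamma b^2}\le\frac{D+\Lambda}\kappa .$$

*Term $I_3$.* The epoch boundaries and the losses are nonrandom. Thus $L_\perp$ is determined before the play ensemble is drawn. Moreover, $\|L_\perp\|_H\le\|L\|_H\lesssim\tau/b$.

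So $I_3$ is a sum of at most $Kn$ martingale differences $\langle\sigma_jX_j-\mu,L_\perp\rangle/n$. By (7), their variances sum to $O(K\tau^2/(nb^2))$, and each is $O(\tau/(b\sqrt{n\Lambda}))$ in magnitude. Using $K\tau\le2T$ and (2), Fact A.2 gives
$$I_3\lesssim\frac1\kappa\sqrt{\frac{\Lambda\tau}n}+\frac\tau b\lesssim\frac{\sqrt D}\kappa .$$

*Term $I_4$.* We have $|\langle a,\mathbb E_t\Delta_t\rangle|\le2$ on $\mathcal A$. Lemmas A.4 and A.6 and (2) give
$$I_4\lesssim\frac{T\gamma D\Lambda}b+\frac{T\Lambda}{nb}+\frac{\Lambda^2\sqrt T}{n\kappa}\le\Lambda^{-1/2}+\Lambda^{-2}+\Lambda^{-1}.$$

Since $\kappa=D\Lambda^3$, all the epochs together raise $\Psi$ by $O(\Lambda^{-1/2})$.

**Step 5: Conclusion.** Suppose that (a) occurs, and consider the state at which it does. The preceding state is safe. By (14), at most $D\Lambda^2$ enlargements have therefore been made. Lemma A.4 and Steps 3 and 4 then give
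$$\Psi\le\frac1{32}+O(\Lambda^{-1/2})\le\frac18 ,$$
which contradicts (a). Hence the run is never stopped.

This proves the first two statements of Theorem 4.1. The third follows by summing (11), since $\Sigma$ only increases. Applying (13) to $u_0$ in the last state gives $\mathrm{Reg}_T\le8b$, which is Theorem 4.2. ∎

## C Proof for Theorem 4.3 and Corollary 4.4

If $\kappa>\sqrt T$, one oracle call and $O(dT)$ operations suffice. Otherwise, we count the work on the event of Appendix B. Setting the cutoff at these counts leaves that event unaffected and makes the bounds hold on every run.

**Preprocessing.** The spanner takes $O(D^2\log D)$ calls and $O(D^3\log D)$ operations. Both are within the claimed totals, because $T\ge D^2$.

**One ensemble.** Each draw uses $O(\log T)$ oracle calls, with $O(D)$ operations per call. There are at most $n+|S|\le2n$ particles, and $n\ge D$.

Four tasks reduce to products of matrices with dimensions $D$, $D$ and $O(n)$: generating the Gaussian vectors, computing the norms $\|a\|_{W^{-1}}$, forming $M$, and computing the vectors $M^{-1}x_i$. Each costs $O(nD^{\omega-1})$.

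Inverses and Cholesky factors cost $O(D^\omega)$ by block recursion. For Step 2, attempt a Cholesky factorization of $B=M-5\lambda^2\Sigma^{-1}$. Suppose that its first nonpositive pivot is in position $k$. Let $B_{k-1}$ be the leading $(k-1)\times(k-1)$ block, and let $c$ be the part of column $k$ above the diagonal. For $w=(-B_{k-1}^{-1}c,1,0,\dots,0)$, the number $w^\top Bw$ equals that pivot. After normalization, $w$ is the required direction.

An ensemble therefore costs $\tilde O(nD^{\omega-1})$ operations and $\tilde O(n)$ calls.

**One round.** The proposal distribution is fixed during an epoch. After its cumulative sums are stored, a proposal takes $O(\log n)$ operations. Evaluating $\theta_i$, evaluating $\nu$, and updating $v$ each take $O(D)$ operations. There are at most $\lceil3\Lambda\rceil$ proposals, so a round costs $\tilde O(D)$ operations and no oracle calls.

**Total.** The number of ensembles is $O(K+D\Lambda^2)=\tilde O(\sqrt T)$. The number of oracle calls is thus
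$$\tilde O(n\sqrt T)=\tilde O\big(T/d+\min\{T,\,d^2\sqrt T\}\big).$$
Since $\omega\le3$, the number of operations is
$$\tilde O\big(dT+n\sqrt T\,d^{\omega-1}\big)=\tilde O\big(dT+d^{\omega-1}\min\{T,\,d^2\sqrt T\}\big).$$
Dividing by $T$ proves Theorem 4.3.

For Corollary 4.4, take $\omega=3$ and charge $\tilde O(d^2)$ operations per call. The total is $\tilde O(dT+d^4\sqrt T)$, which is $\tilde O(dT)$ when $T\ge d^6$. ∎
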